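# Multipermutation Ulam Sphere Sizes Beyond Radius One

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kong and Hagiwara calculated the size of the radius-one Ulam sphere around any $r$-regular multipermutation of length $n$ and studied its extreme values. We treat a general radius $t$. For every center, the sphere size equals a center-independent Young tableau sum $U(n,r,t)$ minus a signed count of duplicates. We evaluate this count in closed form when equal symbols of the center are at least $2t$ positions apart. We prove that the sorted multipermutation has the smallest sphere for all $n$, $r$ and $t$. When there are more than $2t$ symbols and $n$ is large in terms of $t$ alone, we prove that the largest sphere has size exactly $U(n,r,t)$, and we find all centers attaining it. Bounds on code size follow.

## I. Introduction

Codes formed by rearranging a fixed sequence go back to Slepian [1]. They gained new interest through rank modulation, in which flash memory stores data in the relative order of cell charges [2]. Farnoud, Skachek and Milenkovic [3] proposed the Ulam metric for this setting, since it counts a large change in one cell as a single error. Farnoud and Milenkovic [4] extended the proposal to multipermutations, where several cells share a rank.

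Packing and covering bounds require sphere sizes, and for multipermutations these depend on the center. The main theorem of Kong and Hagiwara [5, Thm. 13] gives the size for radius one:
$$|S(x,1)|=1+(n-1)^2-|D(x)|-|E(x)|. \tag{1}$$
Here $D(x)$ and $E(x)$ are explicit sets of duplicate translocations. They deduced that the sorted center has the smallest radius-one sphere, and that the periodic center has the largest when there are at least three symbols. The extended version [6] also studies the radius-one maximum for two symbols. For larger radii, these papers calculate the size only for permutations and for the sorted center.

A related line of work drops the condition on symbol multiplicities. There, Sala and Dolecek [7] found the radius-one size, and Bar-Lev, Etzion and Yaakobi [8] found the radius-one maximum and the minimum for every radius. That minimum occurs at a constant word and comes from a comparison with Hamming spheres, so it does not transfer to multipermutations.

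This paper extends both (1) and its extremal consequences to larger radii. To our knowledge, neither the smallest nor the largest sphere size was previously known for a given radius $t\ge2$ and general $r$.

Section II fixes notation. Section III introduces scripts, which play the role of translocations, and gives them weights. Section IV shows that the total weight is a number $U(n,r,t)$ independent of the center. Section V gives the analogue of (1) for every center and radius (Theorem 4), and a closed form when equal symbols are at least $2t$ apart (Theorem 7). Section VI finds the minimum sphere size for all parameters (Theorem 9). It also finds the maximum when $n/r>2t$ and $n\ge n_0(t)$ (Theorem 11), and derives code bounds. Section VII concludes.

## II. Preliminaries and Notation

Throughout, $n=qr$ with $q\ge2$, and $1\le t<n$. We write $[a,b]=\{a,\dots,b\}$ and $[n]=[1,n]$. The symbols $c_t$ and $C_t$ denote positive constants that depend only on $t$ and may change between occurrences.

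Let $\mathcal M$ be the set of *$r$-regular multipermutations*, that is, words in $[q]^n$ containing each symbol $r$ times. Thus $|\mathcal M|=n!/(r!)^q$. A permutation $\pi\in\mathbb S_n$ acts by $(x\cdot\pi)_j=x_{\pi(j)}$.

Let $\ell(x,y)$ be the length of a longest common subsequence of $x$ and $y$. The *Ulam distance* on $\mathcal M$ is $n-\ell(x,y)$. It equals the least number of translocations, or moves of one symbol, that take $x$ to $y$ [5, Lemmas 1, 2]. The *sphere* of radius $t$ is
$$S(x,t):=\{y\in\mathcal M:\ell(x,y)\ge n-t\}.$$
The sorted and periodic centers are $\mathbf m_e:=1^r2^r\cdots q^r$ and $\mathbf m_\omega:=(12\cdots q)^r$. We let $N_d(x)$ be the number of indices $i$ with $x_i=x_{i+d}$.

For a partition $\lambda$, let $\lambda_1$ and $\lambda'_1$ be its numbers of columns and rows. Let $f^\lambda$ count its standard tableaux, let $K_r^\lambda$ count its semistandard tableaux containing each of $1,\dots,q$ exactly $r$ times, and let $s_\lambda$ be its Schur polynomial. By [5, Lemma 5],
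$$|S(\mathbf m_e,t)|=L(n,r,t):=\sum_{\lambda\vdash n,\ \lambda_1\ge n-t}f^\lambda K_r^\lambda. \tag{2}$$

We use two standard facts [9].

**(F1)** Schur polynomials are symmetric. The sum of $u_{v_1}\cdots u_{v_m}$ over all $v\in[n]^m$ having a strictly increasing subsequence of length $h$ equals
$$\sum_{\lambda\vdash m,\ \lambda'_1\ge h}f^\lambda s_\lambda(u_1,\dots,u_n).$$
This is the RSK correspondence applied to the reversal of $v$.

**(F2)** The $\mathbb S_n$-module of complex functions on $\mathcal M$ contains the irreducible module indexed by $\lambda$, of dimension $f^\lambda$, with multiplicity $K_r^\lambda$ (Young's rule). If $\lambda_1\ge n-t$, this irreducible module has a nonzero vector fixed by $\mathbb S_{n-t}$ (the branching rule).

## III. Scripts in the Multipermutation Ulam Metric

Fix a center $x\in\mathcal M$. A *cell* is a pair $(j,i)\in[n]^2$, with *row* $j$, *column* $i$ and *offset* $i-j$. For $y\in\mathcal M$, put
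$$M(y):=\{(j,i):y_j=x_i\}.$$
This set has exactly $r$ cells in each row.

A *chain* is a set of cells that increases strictly in both coordinates. Hence $\ell(x,y)$ is the largest size of a chain in $M(y)$. The rows and columns that a chain does not occupy are *free*. The offset of a cell in a chain is the number of earlier free columns minus the number of earlier free rows. This gives the following observation.

**(O)** In a chain with at least $n-t$ cells, all offsets lie in $[-t,t]$. If a cell has offset $-t$, the chain has exactly $n-t$ cells, all its free rows precede that cell, and all its free columns follow it. For offset $t$, the same holds with rows and columns exchanged.

Give a chain $P$ the score
$$\Big(|P|,\ -\sum_{(j,i)\in P}2^j,\ \sum_{(j,i)\in P}2^i\Big).$$
One chain is *better* than another if its score is lexicographically larger. This is a total order, because a chain is determined by its rows and columns. Of two chains with equal size and different row sets, the worse one occupies the last row in which the row sets differ.

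**Definition.** A *script* is a pair $(y,P)$, where $y\in\mathcal M$ and $P\subseteq M(y)$ is a chain with $|P|\ge n-t$. An *obstruction* of the script is an inclusion-minimal set $B\subseteq M(y)$, lying in the free rows of $P$, such that $P\cup B$ contains a chain better than $P$.

**Definition.** A set of cells is *thin* if it has at most one cell in each row. The *weight* of a script is
$$w(y,P):=\sum_{\mathcal F}(-1)^{|\mathcal F|},$$
where $\mathcal F$ ranges over all families of obstructions with thin union, including the empty family.

By (O), all obstructions of a script lie within a set of at most $t(2t+1)$ cells. Hence $|w(y,P)|\le C_t$. The definition also gives the following.

**(W)** If the union of all obstructions is thin, then the weight is $1$ when there is no obstruction and $0$ otherwise.

The next two lemmas show that obstructions are local, and that the hypothesis of (W) fails only where many free rows and columns are close together. We regard $(0,0)$ and $(n+1,n+1)$ as end markers of every chain. They do not count toward its size or score.

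**Lemma 1.** *Let $B$ be an obstruction of $(y,P)$, and let $Q$ be the best chain in $P\cup B$. There are cells or end markers $\alpha<\beta$ of $P$ such that $Q$ arises by replacing the cells of $P$ strictly between them with $B$. At most $|B|$ cells are replaced. At most $2t$ rows and at most $2t$ columns lie strictly between $\alpha$ and $\beta$.*

*Proof.* Minimality gives $Q\setminus P=B$, so $|B|\le t$. The common cells of $P$ and $Q$ cut both chains into pieces. Scores are additive, so between some consecutive common cells $\alpha,\beta$ the piece of $Q$ outscores that of $P$.

Exchanging only this piece turns $P$ into a better chain. By minimality, the piece of $Q$ is all of $B$. The new chain therefore contains $Q$, and it equals $Q$ because $Q$ is best.

Since $|Q|\ge|P|$, at most $|B|\le t$ cells were replaced. The last claim follows because $P$ has at most $t$ free rows and $t$ free columns. ∎

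**Lemma 2.** *Suppose one obstruction of $(y,P)$ contains $(j,i)$ and another contains $(j,i+d)$, where $d\ge1$. Then $x_i=x_{i+d}$. Moreover, counting free rows and free columns of $P$ together, at least $d+1$ of them have index within $4t$ of $i$. In particular, $d\le2t-1$.*

*Proof.* Both $x_i$ and $x_{i+d}$ equal $y_j$. Let $Q\ni(j,i)$ and $Q'\ni(j,i+d)$ be the chains from Lemma 1. Let $\alpha$ be the earlier of their two left endpoints and $\beta$ the later of their two right endpoints. Then $P$, $Q$ and $Q'$ all contain $\alpha$ and $\beta$, and they agree outside this interval.

For each of these chains $R$, let $\varepsilon(R)$ count its free rows and free columns inside the interval. We have $\varepsilon(Q),\varepsilon(Q')\le\varepsilon(P)$.

Let $a$, $b$ and $o$ be the offsets of $\alpha$, $\beta$ and $(j,i)$. Let $h$ count the free rows of $Q$ between $(j,i)$ and $\beta$. A free column raises the offset by one and a free row lowers it by one, so
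$$(a-o)+(b-o)\le\varepsilon(Q)-2h,\qquad (o+d-a)+(o+d-b)\le\varepsilon(Q').$$
Adding gives $2d\le\varepsilon(Q)+\varepsilon(Q')-2h$.

Suppose $d\ge\varepsilon(P)$. Then $h=0$ and $\varepsilon(Q)=\varepsilon(P)$, so $|Q|=|P|$. Now $Q$ occupies every row from $j$ up to $\beta$, while $P$ misses row $j$. Thus $Q$ occupies the last row in which their row sets differ. This makes $Q$ worse than $P$, a contradiction.

Hence $d+1\le\varepsilon(P)\le2t$. By Lemma 1, every row in the interval is within $2t$ of $j$, and every column is within $2t$ of $i$ or $i+d$. Since $|i-j|\le t$, all of them are within $4t$ of $i$. ∎

## IV. Young Tableaux Calculation of the Total Weight

Individual weights depend on the center, but we now show that their sum does not. Put $Z:=z_1+\dots+z_q$. Let $\mathbf z^{(r)}$ be the list of $n$ variables in which each $z_a$ occurs $r$ times.

**Definition.** Let $U(n,r,t)$ be the coefficient of $(z_1\cdots z_q)^r$ in
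$$\sum_{k=0}^t\binom nk(1-r)^kZ^k\sum_{\lambda\vdash n-k,\ \lambda'_1\ge n-t}f^\lambda s_\lambda(\mathbf z^{(r)}), \tag{3}$$
where $0^0=1$.

Every shape in (3) is a column of height $n-t$ with at most $t$ boxes added. The number of summands is therefore bounded in terms of $t$.

**Lemma 3.** *For every center $x$, the weights of all scripts sum to $U(n,r,t)$.*

*Proof.* For $G\subseteq M(y)$, consider the sum of $(1-r)^{n-|T|}$ over thin sets $T$ with $G\subseteq T\subseteq M(y)$. If $G$ is not thin, the sum is empty. If $G$ is thin, the sum is $1$, since each row missed by $G$ contributes a factor $r+(1-r)$.

Let $T$ be thin with $P\subseteq T\subseteq M(y)$. Then $P$ is the best chain in $T$ exactly when $T$ contains no obstruction. Inclusion–exclusion over the obstructions now gives
$$w(y,P)=\sum_{\substack{T\subseteq M(y)\text{ thin}\\ P\text{ is the best chain in }T}}(1-r)^{n-|T|}.$$
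Every $T$ has exactly one best chain. The total weight is therefore
$$\sum_T(1-r)^{n-|T|}\,\big|\{y\in\mathcal M:T\subseteq M(y)\}\big|,$$
where $T$ ranges over the thin subsets of $[n]^2$ that contain a chain of size $n-t$.

A thin set of size $n-k$ is specified by its $k$ empty rows and by the word $v\in[n]^{n-k}$ listing its columns in row order. Its chains correspond to the strictly increasing subsequences of $v$. The number of $y\in\mathcal M$ with $T\subseteq M(y)$ is the coefficient of $(z_1\cdots z_q)^r$ in $Z^k\prod_l z_{x_{v_l}}$.

Apply (F1) with $u_i=z_{x_i}$. This list is a rearrangement of $\mathbf z^{(r)}$, so the symmetry of $s_\lambda$ yields (3). ∎

**Example.** Let $e_m$ and $h_m$ be the elementary and complete symmetric polynomials in $\mathbf z^{(r)}$. By the hook length and Jacobi–Trudi formulas, (3) equals $(2-n)e_n+(n-r)Ze_{n-1}$ for $t=1$. For $t=2$ and $n\ge4$, it equals
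$$\tbinom{n-2}2e_n+\big((n-2)r-n(n-3)\big)Ze_{n-1}+\Big(h_2+\big(\tbinom n2-nr\big)Z^2\Big)e_{n-2}.$$
Extracting coefficients gives
$$U(n,r,1)=1+(n-1)^2-(r-1)n,$$
$$U(n,r,2)=\tfrac14\big(2n^4-(5r+7)n^3+(4r^2+7r+15)n^2-(r^3+9r+10)n+12\big).$$

## V. Ulam Spheres and Duplicate Scripts

Following the strategy of [5], we obtain the sphere size by removing duplicates from a center-independent count.

**Definition.** A script $(y,P)$ is a *duplicate* if $P$ is not the best chain in $M(y)$. A duplicate is *hidden* if it has no obstruction. Let $\mathcal D_t(x)$ be the set of duplicates.

**Theorem 4.** *For every $x\in\mathcal M$ and $1\le t<n$,*
$$|S(x,t)|=U(n,r,t)-\sum_{(y,P)\in\mathcal D_t(x)}w(y,P).$$

*Proof.* A word $y$ occurs in a script exactly when $y\in S(x,t)$. In that case exactly one of its scripts is not a duplicate. This script has no obstruction, so its weight is $1$. Now apply Lemma 3. ∎

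For $t=1$, the scripts with a free row correspond to translocations, and (1) says that the sum above equals $(n-r-1)N_1(x)+|E(x)|$.

Call $x$ *separated* if $N_d(x)=0$ for all $1\le d<2t$. Equivalently, any $2t$ consecutive symbols of $x$ are distinct. For the rest of this section, assume that $x$ is separated. By Lemma 2 and (W), the sum in Theorem 4 is then the number of hidden duplicates. We now describe these explicitly.

A *periodic substring of excess $k\ge0$* is a substring of $x$ with length $2t+k+1$ and period $2t$. Shift the row and column indices so that it reads $x_0\cdots x_{2t+k}$. Thus $x_l=x_{2t+l}$ for $0\le l\le k$.

Choose a $t$-subset $A\subseteq[0,2t-1]$. Let $A^*$ consist of the $t$ elements of $[k+1,2t+k]$ that are not congruent modulo $2t$ to an element of $A$. Writing $x_A$ for the subsequence indexed by $A$, replace the substring with
$$x_A\ x_0\cdots x_k\ x_{A^*}.$$
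The result is a word $y\in\mathcal M$. Consider two chains in $M(y)$, both containing all diagonal cells outside the substring:

- $P$ matches the rows $[t,2t+k]$ to the columns $[0,k]\cup A^*$.
- $Q$ matches the rows $[0,t+k]$ to the columns $A\cup[2t,2t+k]$.

Both have $n-t$ cells, and $Q$ is better. We call $(y,P)$ a *periodic duplicate*.

**Lemma 5.** *If $x$ is separated, every hidden duplicate is periodic.*

*Proof.* Let $(y,P)$ be hidden, and let $Q\subseteq M(y)$ be a better chain. Since there is no obstruction, the two chains occupy some common row in different columns. Call such a row a *conflict*.

At a conflict, the two columns differ by at least $2t$. By (O), the offsets are $-t$ and $t$, and both chains have size $n-t$. The chain with offset $-t$ occupies all later rows and the other does not, so the former is worse. Hence $P$ has offset $-t$ and $Q$ has offset $t$ at every conflict.

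Shift indices so that the first and last conflicts are the rows $t$ and $t+k$. By (O), neither chain has a free row or column between its cells in these two rows. Thus $(t+l,l)\in P$ and $(t+l,2t+l)\in Q$ for $0\le l\le k$. It follows that $x_0\cdots x_{2t+k}$ is periodic.

Before row $t$, the chain $Q$ occupies every row with nonnegative offset. In this range, a cell of $P$ that follows a free row of $P$ would have negative offset and give an earlier conflict. So the free rows of $P$ are $[0,t-1]$, and both chains are diagonal before row $0$.

After row $t+k$, the chain $P$ occupies every row with nonpositive offset. In this range, a cell of $Q$ that precedes a free row of $Q$ would have positive offset and give a later conflict. So the free rows of $Q$ are $[t+k+1,2t+k]$, and both chains are diagonal afterwards.

Consequently $Q$ matches the rows $[0,t-1]$ to a $t$-subset $A\subseteq[0,2t-1]$. Likewise $P$ matches the rows $[t+k+1,2t+k]$ to a $t$-subset of $[k+1,2t+k]$. This subset is $A^*$, because $x$ and $y$ have the same multiplicities and the symbols in a period are distinct. ∎

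**Lemma 6.** *If $x$ is separated, a periodic duplicate is hidden if and only if*
$$|A\cap[0,l]|<\big|([0,k]\cup A^*)\cap[0,l]\big|\quad\text{for all }l\in A. \tag{4}$$

*Proof.* Suppose (4) fails at $l$. Replace the cells of $P$ in the columns $[0,l]$ with the cells of $Q$ in those columns. The new cells lie in free rows of $P$, and these rows precede the rows of all removed cells. The size does not decrease, so we obtain a better chain. Hence an obstruction exists.

Conversely, let $R\subseteq M(y)$ be a better chain than $P$, with $R\setminus P$ in the rows $[0,t-1]$. In each of these rows, the cell of $Q$ has offset in $[0,t]$. Since $x$ is separated, a different cell of $R$ in such a row would have offset $-t$. By (O), $R$ would then have size $n-t$ and occupy every row from $t-1$ on, which would make it worse than $P$. Therefore $R\setminus P\subseteq Q$.

Let $l\in A$ be the column of the last cell of $R\setminus P$. Then $R$ gains at most $|A\cap[0,l]|$ cells. It loses every cell of $P$ in the columns $[0,l]$, because these cells lie in later rows. Since $|R|\ge|P|$, condition (4) fails at $l$. ∎

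Let $p_k(x)$ be the number of periodic substrings of excess $k$, counted by position. Define
$$\gamma_t(k):=\begin{cases}0&\text{if }2t\mid k,\\[2pt] \binom{2t-2}{t-1}-2^{k-1}\binom{2t-1-k}{t}&\text{if }1\le k<t,\\[2pt] \binom{2t-2}{t-1}&\text{otherwise.}\end{cases}$$

**Theorem 7.** *If equal symbols of $x\in\mathcal M$ are at least $2t$ positions apart, then*
$$|S(x,t)|=U(n,r,t)-\sum_{k\ge1}\gamma_t(k)\,p_k(x).$$

*Proof.* We count hidden duplicates using Lemmas 5 and 6. A periodic duplicate determines the start of its substring, which is its first free row. It also determines $A$, through the symbols in its free rows. Only $k$ can be ambiguous.

Suppose $2t+k\in A^*$. If $k\ge1$, the same set $A$ with excess $k-1$ gives the same script. If $k=0$, then (4) fails at $l=\max A$, where the left side is $t$ and the right side is at most $1+(t-1)$.

Every hidden duplicate therefore has a description with $2t+k\notin A^*$. This description is unique, since $2t+k$ is then the last free column. So for each periodic substring of excess $k$, we must count the sets $A$ that contain $k\bmod 2t$ and satisfy (4).

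Condition (4) forces $0\notin A$. Hence there are no such sets when $2t\mid k$. Otherwise there are $\binom{2t-2}{t-1}$ candidates that contain $k\bmod 2t$ and omit $0$. Each candidate satisfies (4) for all $l\le k$, which settles the case $k\ge2t-1$.

Now let $1\le k<2t-1$. Fix $A\cap[0,k]$, and let $a$ be its size, so that $1\le a\le k$. Read $[k+1,2t-1]$ as a walk starting at height $0$, with a step up on $A$ and a step down on $A^*$. Condition (4) fails exactly when the walk reaches height $k+1-a$.

The walk has $2t-1-k$ steps, of which $t-a$ go up. It ends at height $k+1-2a$, which is below $k+1-a$. By the reflection principle, the number of failing walks is
$$\binom{2t-1-k}{(t-a)-(k+1-a)}=\binom{2t-1-k}{t}.$$
This is zero for $k\ge t$. For $k<t$, there are $2^{k-1}$ choices of $A\cap[0,k]$. In all cases the count is $\gamma_t(k)$. ∎

The proof shows that $\gamma_t(k)\ge0$. Also $\gamma_t(1)=\frac1t\binom{2t-2}{t-1}>0$. For $t=1$, the sum in Theorem 7 counts alternating substrings of even length at least four, which is the term $|E(x)|$ of (1) by [5, Lemma 10].

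**Example.** Let $x=(1,2,3,4,1,2,3,4)$ and $t=2$. Then $U(8,2,2)=523$ and $(p_1,p_2,p_3)=(3,2,1)$. The corresponding values of $\gamma_2$ are $1,2,2$. Hence $|S(x,2)|=523-9=514$.

## VI. Extremal Spheres and Code Size Bounds

We begin with the minimum. Let $V_t$ be the span of the complex functions on $\mathcal M$ that depend on at most $t$ coordinates.

The next lemma is a consequence of a theorem of Doty [10]: the permutations with an increasing subsequence of length $n-t$ index a basis for the span of the $t$th Kronecker powers of permutation matrices. Related results appear in [11] and [12]. We include a direct proof, using the known technique of antisymmetrizing along decreasing subsequences (compare [13]).

**Lemma 8.** *For any center $x$, a function $F\in V_t$ that vanishes on $S(x,t)$ is zero.*

*Proof.* We show that $F(x\cdot\pi)=0$ by induction on $\pi\in\mathbb S_n$ in lexicographic order. If $\pi$ has an increasing subsequence of length $n-t$, then $x\cdot\pi\in S(x,t)$ and we are done.

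Otherwise, group the positions by the length of the longest increasing subsequence of $\pi$ ending there. There are fewer than $n-t$ classes, and $\pi$ decreases on each class. Let $G$ be the group of permutations that preserve every class.

Outside any set of at most $t$ positions, two positions share a class. Their transposition lies in $G$ and does not affect a function of the chosen positions. Pairing terms by this transposition and using linearity, we get
$$\sum_{g\in G}\operatorname{sgn}(g)\,F(x\cdot\pi g)=0.$$
Since $\pi$ decreases on each class, $\pi g$ precedes $\pi$ for every nonidentity $g\in G$. Those terms vanish by induction, so $F(x\cdot\pi)=0$. ∎

**Theorem 9.** *For every $x\in\mathcal M$ and $1\le t<n$,*
$$|S(x,t)|\ge|S(\mathbf m_e,t)|=L(n,r,t).$$

*Proof.* Lemma 8 gives $|S(x,t)|\ge\dim V_t$.

Let $W$ be an irreducible module of functions on $\mathcal M$, indexed by $\lambda$ with $\lambda_1\ge n-t$. By (F2), $W$ contains a nonzero function that is invariant under permuting the first $n-t$ positions. As the multiplicities are fixed, this function depends only on the last $t$ coordinates. Thus $W\cap V_t\ne0$.

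Since $V_t$ is a submodule, it follows that $W\subseteq V_t$. Young's rule now gives $\dim V_t\ge L(n,r,t)$, and (2) completes the proof. ∎

We turn to the maximum. Weights can be negative, so Theorem 4 does not by itself bound the sphere size by $U(n,r,t)$. The next lemma shows that the positive weights dominate for large $n$.

**Lemma 10.** *For each $t$ there is an $n_0(t)$, independent of $q\ge2$ and $r$, with the following property. Suppose $n\ge n_0(t)$ and $x$ is not separated. If $d\le2t-1$ is the least positive integer with $N_d(x)>0$, then*
$$|S(x,t)|\le U(n,r,t)-c_tN_d(x)\,n^{2t-d}.$$

*Proof.* We estimate the negative and positive parts of the sum in Theorem 4.

*Negative weights.* A script is determined by its free rows, its free columns, and the order in which the unmatched symbols fill the free rows. Consider a script of negative weight. By (W) and Lemma 2, there is a repeat $x_i=x_{i+d'}$ with $d\le d'\le2t-1$ such that at least $d'+1$ free rows and columns lie within $4t$ of $i$. There are at most $2t-d'-1$ others, each with at most $n$ possible indices. Since $|w|\le C_t$ and $N_{d'}(x)\le n\le nN_d(x)$, the negative weights have total absolute value at most
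$$C_t\sum_{d'=d}^{2t-1}N_{d'}(x)\,n^{2t-d'-1}\le C_tN_d(x)\,n^{2t-d-1}. \tag{5}$$

*A family of duplicates.* Put $b=\lfloor d/2\rfloor+1$ and $a=d-b$, so that $0\le a<b\le t$. Choose a repeat at distance $d$, and shift indices so that it is $x_0=x_d$. Form $y$ as follows.

1. Delete the $b$ symbols $x_{a+1},\dots,x_d$. Reinsert the block $x_b\cdots x_{d-1}$, of length $a$, directly before $x_0$.
2. Delete $t-b$ further symbols.
3. Reinsert each of the remaining $t-a$ deleted symbols directly before a symbol of $x$ different from it.

Steps 2 and 3 use $2t-d$ positions of $x$. We require them to be more than $10t$ apart from each other and from position $0$. Let $P$ match the undeleted symbols.

Because $n-r\ge n/2$, each position has at least $n/2-C_t$ choices. A script determines where the deletions and insertions occurred, so it arises from at most $C_t$ choices. For large $n$, we therefore obtain at least $c_tN_d(x)n^{2t-d}$ scripts.

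Each of them is a duplicate. Indeed, the inserted block followed by $x_0$ reads $x_b\cdots x_d$. Match these $a+1$ symbols to the columns $[b,d]$, in place of the cells of $P$ in the columns $[0,a]$. If $a\ge1$, the new chain uses earlier rows. If $a=0$, it uses the same rows and a later column. Either way it is better.

*These duplicates are hidden.* Suppose $B$ is an obstruction, and take $Q,\alpha,\beta$ from Lemma 1. The interval between $\alpha$ and $\beta$ contains a free row and at most $2t$ columns. By the spacing condition, its free rows and columns all come from one insertion of step 3, or they all come from step 1.

In the first case, the interval has one free row and no free column. Then $B$ is a single cell, and it replaces a single cell of $P$ in the same column. For $Q$ to be better, the free row must directly precede the replaced row. So a symbol was inserted directly before an equal symbol, contrary to step 3.

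In the second case, $B$ lies in the rows of the inserted block, so $|B|\le a$. By the minimality of $d$, the symbols $x_0,\dots,x_{d-1}$ are distinct. Hence $B$ has no cell in the columns $[0,a]$. A cell of $B$ in a column beyond $a$ would force $Q$ to omit all $a+1$ cells of $P$ in the columns $[0,a]$, which is too many. So every cell of $B$ has a negative column index.

As $Q$ is the best chain in $P\cup B$, it retains the cell of $P$ in column $0$, and this cell is $\beta$. The interval then has no free column, so $|Q|=|P|$. But $Q$ exchanges rows before the block for rows in the block, which makes it worse than $P$. This is a contradiction.

All the constructed duplicates therefore have weight $1$. For $n$ large in terms of $t$, their number is at least twice the bound (5). Theorem 4 completes the proof. ∎

From now on, take $n_0(t)\ge2t+2$.

**Theorem 11.** *Let $q\ge2$ and $n\ge n_0(t)$. Then every $x\in\mathcal M$ satisfies*
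$$|S(x,t)|\le U(n,r,t).$$
*Equality holds if and only if both of the following conditions hold:*

1. *equal symbols of $x$ are at least $2t$ positions apart;*
2. *there is no $i$ with $(x_i,x_{i+1})=(x_{i+2t},x_{i+2t+1})$.*

*Such a center exists exactly when $q\ge2t+1$, and in that case $\mathbf m_\omega$ is one.*

*Proof.* If condition 1 fails, Lemma 10 gives strict inequality. If it holds, Theorem 7 gives the inequality. A periodic substring of excess $k\ge1$ contains one of excess $1$, and $\gamma_t(1)>0$. So equality holds exactly when $p_1(x)=0$, which is condition 2.

If $q\ge2t+1$, then $\mathbf m_\omega$ satisfies both conditions. If $q\le2t$, condition 1 forces $q=2t$ and forces $x$ to have period $2t$. Condition 2 then fails. ∎

These theorems extend the code bounds of [5]. A code $C\subseteq\mathcal M$ *corrects $t$ errors* if the radius-$t$ spheres around its codewords are disjoint. It is *perfect* if they also cover $\mathcal M$.

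**Lemma 12.** *Every code $C$ correcting $t$ errors satisfies*
$$|C|\le\frac{n!}{(r!)^q\,L(n,r,t)}.$$
*Suppose $n\ge n_0(t)$, and $C$ is either a perfect $t$-error-correcting code or a largest code with minimum distance at least $t+1$. Then*
$$|C|\ge\frac{n!}{(r!)^q\,U(n,r,t)}.$$

*Proof.* The first bound follows from disjointness and Theorem 9. For the second, the radius-$t$ spheres cover $\mathcal M$, either by definition or because an uncovered word could be added to $C$. Apply Theorem 11. ∎

The Gilbert–Varshamov bound of [5, Lemma 18] has $U(n,r,1)^t$ in place of $U(n,r,t)$. For $q>2t$, we have $U(n,r,t)=|S(\mathbf m_\omega,t)|\le\binom nt^2t!$. So for fixed $r$ and $t$, Lemma 12 improves that bound by a factor of at least $(1-o(1))\,t!$. These are volume bounds, and we do not claim that they supersede bounds obtained by other methods.

## VII. Conclusion

We extended the duplicate-counting formula of Kong and Hagiwara to every radius, with a closed form for separated centers. The smallest sphere size is $L(n,r,t)$ for all parameters. The largest is $U(n,r,t)$ when $n/r>2t$ and $n\ge n_0(t)$.

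Three questions are left open. For $t\ge2$ and centers that are not separated, the correction in Theorem 4 remains a signed sum without a closed form. We do not know whether the length condition in Theorem 11 can be dropped when $n/r>2t$. Finally, for $t\ge2$ and $n/r\le2t$, we have shown only that the maximum is strictly below $U(n,r,t)$ for large $n$.
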